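# Optimal Convergence Rates for Learning Bézier Simplex Representations of Pareto Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bézier simplex can be fitted to the Pareto set of $M$ smooth, strongly convex objectives by minimizing an averaged scalarized loss. For an empirical version of this loss, Hikima et al. (2025) proved that $K$ steps of preconditioned stochastic gradient descent give error $O(\ln K/\sqrt K)$ in value and $O(\ln K/K)$ in squared distance. We determine the optimal rate for the loss itself. With $N$ control points and condition number $\kappa\ge2$, the minimax error after $K\ge N\kappa$ gradient queries is of order $N\kappa K^{-(M+1)/(M-1)}$. This is $K^{-3}$ for two objectives and $K^{-2}$ for three. We also determine the rate for every smaller budget. The upper and lower bounds agree up to factors depending only on $M$, with no logarithms. The upper bound needs no additional smoothness and allows convex constraints. For the empirical loss we obtain the same exponent, uniformly in the sample size.

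## 1 INTRODUCTION

Let $f_1,\dots,f_M\colon\mathbb R^L\to\mathbb R$, with $M\ge2$, and let $\mathscr X\subseteq\mathbb R^L$ be closed and convex. We study the problem

$$\underset{x\in\mathscr X}{\text{minimize}}\quad (f_1(x),\dots,f_M(x))^\top .$$

Its *Pareto set* consists of the feasible points at which no objective can be decreased without increasing another. For strongly convex objectives, this set is the image of the map

$$x^*(t)=\operatorname*{argmin}_{x\in\mathscr X}\phi_t(x),\qquad \phi_t=\sum_m t_mf_m,$$

where $t$ ranges over the probability simplex.

Kobayashi et al. (2019) and Sannai et al. (2022) represented such sets by Bézier simplices, which are polynomial maps $u$ of a chosen degree $D$. Hikima et al. (2025) considered the loss $\mathbb E_t[\phi_t(u(t))]$, replaced it by a sample average, and analyzed stochastic gradient descent (SGD) with a preconditioner $\Sigma^{-1}$. Their Theorem 4.5 and Corollary 4.6 give excess empirical loss $O(\ln K/\sqrt K)$. Their Theorem 4.7 and Corollary 4.8 give squared distance $O(\ln K/K)$ to the empirical minimizer. The constants involve $\lambda_{\max}(\Sigma^{-1})$ or the condition number of $\Sigma$, both exponential in $D$.

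Stronger results are available in neighboring settings. Dong et al. (2025) analyze SGD for solution paths in a fixed basis, and McMeel and Parpas (2026) add acceleration and growing bases. Gruhlke et al. (2024) remove the conditioning of the basis through the optimal sampling of Cohen and Migliorati (2017). For a fixed model that does not contain $x^*$, these analyses do not go beyond the order $1/K$. Nobile et al. (2025) do go beyond it, using a polynomial control variate. Their rates depend on an assumed approximability of the gradient at the optimum. To our knowledge, it was not known what approximability holds for the Bézier loss, nor what its optimal dependence on $K$, $D$ and $\kappa$ is.

Our contributions are the following.

(i) We show that positive polynomial smoothing reduces the loss to a finite sum, with an error independent of $D$ and $\kappa$. The same argument proves that the gradient at the optimum is approximable, uniformly in these parameters.

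(ii) We use these facts to construct an algorithm with rate $N\kappa K^{-(M+1)/(M-1)}$ for $K\ge N\kappa$, and with accelerated rates for smaller $K$. Its output is feasible at every $t$. This covers convex constraints, an extension that Hikima et al. left open.

(iii) We prove matching lower bounds for all randomized first-order algorithms and all budgets.

**Notation** We put $d=M-1$ and write $|\cdot|$ for the Euclidean norm. The norm and inner product of $L^2(\nu;\mathbb R^L)$ are $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$. The constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $M$.

## 2 PRELIMINARIES

### 2.1 Probability Simplex

Let $\Delta=\{t\in\mathbb R^M:t_m\ge0,\ \sum_mt_m=1\}$, and let $U$ be its uniform distribution. We use the following cubature theorem.

**Theorem 2.1** (Tchakaloff, 1957). *For every $q$, some probability measure on $\Delta$ with at most $\binom{q+d}{d}$ atoms agrees with $U$ on all polynomials of degree at most $q$.*

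### 2.2 Bézier Simplex

Let $\mathcal P_q$ be the space of polynomial maps $\Delta\to\mathbb R^L$ of degree at most $q$. Fix $D\ge1$ and put $N=\binom{D+d}{d}\asymp D^d$. Let $z(t)\in\mathbb R^N$ list the Bernstein polynomials of degree $D$. The Bézier simplices $u(t)=P^\top z(t)$, with control points $P\in\mathbb R^{N\times L}$, are exactly the elements of $\mathcal P_D$. The feasible ones form the closed convex set

$$\mathcal C=\{u\in\mathcal P_D:u(\Delta)\subseteq\mathscr X\}.$$

For a probability measure $\nu$ on $\Delta$, put $\Sigma_\nu=\int zz^\top d\nu$ and $\Sigma=\Sigma_U$. Then $\|u\|_U^2=\operatorname{Tr}(P^\top\Sigma P)=:\|P\|_\Sigma^2$.

### 2.3 Stochastic Gradient Methods

A *query* at $x$ returns $f_m(x)$ and $\nabla f_m(x)$ for all $m$. One single-sample step of SGD uses one query. For finite sums we use the Katyusha algorithm.

**Theorem 2.2** (Allen-Zhu, 2018, Theorem 2.1). *Let $F=\psi+\frac1j\sum_{i=1}^jh_i$ on a Euclidean space. Suppose that each $h_i$ is convex and $\beta$-smooth, and that $\psi$ is lower semicontinuous and $\mu$-strongly convex. Starting from $w_0$, Katyusha uses proximal steps for $\psi$ and $O(j+\sqrt{j\beta/\mu})$ component gradients to return $w$ with*

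$$\mathbb EF(w)-\min F\le\tfrac18\,(F(w_0)-\min F).$$

## 3 OUR FRAMEWORK

For $\tau\ge0$, define the tilted loss

$$\mathscr L_\nu^\tau(u)=\int\sum_m(t_m+\tau)f_m(u(t))\,d\nu(t)$$

when $u$ maps the support of $\nu$ into $\mathscr X$, and set it to $+\infty$ otherwise. Write $\mathscr L_\nu=\mathscr L_\nu^0$. The generalization loss of Hikima et al. is $\mathscr L_U$. Their empirical loss is $\mathscr L_{\hat\nu}$, where $\hat\nu$ is uniform on $n$ given weights.

When $\Sigma_\nu$ is invertible, let $u_\nu^*$ minimize $\mathscr L_\nu$ over $\mathcal C$. Define

$$e_\nu(u)=\mathscr L_\nu(u)-\mathscr L_\nu(u^*_\nu),\qquad g_u(t)=\nabla\phi_t(u(t)),\qquad g_\nu^*=g_{u_\nu^*}.$$

The method has two phases.

**Smoothing.** For each integer $p\ge1$, Lemma A.1 constructs a nonnegative polynomial kernel $k_p$ on $\Delta\times\Delta$ and a number $\lambda_p=a/p^2$, where $a$ depends only on $M$. Put

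$$S_pu(t)=\int k_p(t,s)u(s)\,dU(s),\qquad G_{p,\nu}u(t)=\int k_p(t,s)\nabla\phi_t(u(s))\,d\nu(s).$$

Let $\nu_p$ be the measure from Theorem 2.1 for degree $2Mp$. It has $O(p^d)$ atoms.

> **Algorithm 1: Smoothed cubature**
>
> **Input:** a power of two $\bar p\ge2$. Set $w_1=0$.
>
> **For** $p=2,4,\dots,\bar p$: apply Katyusha to $F_p=\mathscr L_{\nu_p}^{2\lambda_p}$ on $(\mathcal P_{\min(D,Mp)},\|\cdot\|_U)$, starting from $S_pS_{p/2}w_{p/2}$. Use the splitting in the proof of Lemma A.5, and call the result $w_p$.
>
> **Return** $u=S_{\bar p}w_{\bar p}$ and $v=G_{\bar p,\nu_{\bar p}}w_{\bar p}$.

**Control variate.** The second phase keeps another Bézier simplex $v$, of growing degree, which tracks $g_u$. It is a variant of the method of Nobile et al. (2025), which extends SAGA (Defazio et al., 2014). We replace their least-squares fit by randomized Kaczmarz steps (Strohmer and Vershynin, 2009). Logarithms are avoided by doubling, as in Krieg (2019).

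Let $Z_q$ and $N_q$ be the reproducing kernel and the dimension of the scalar polynomials of degree at most $q$ in $L^2(\nu)$. For a function $r$, draw $t$ with density $Z_q(t,t)/N_q$ relative to $\nu$, and set

$$\widehat\Pi_qr=\frac{N_q\,Z_q(\cdot,t)}{Z_q(t,t)}\,r(t).$$

Let $\Pi_q$ be the orthogonal projection onto $\mathcal P_q$. The reproducing property gives

$$\mathbb E\,\widehat\Pi_qr=\Pi_qr,\qquad \mathbb E\|\widehat\Pi_qr\|_\nu^2=N_q\|r\|_\nu^2.\tag{1}$$

For an integer $J\ge1$, let $q(J)\asymp J^{1/d}$ be the largest $q$ with $\binom{q+d}{d}\le J$; we only use $J\ge N$. With $r=g_u-v$, one step makes two queries and sets

$$u^+=\operatorname{Proj}_{\mathcal C}\Big(u-\frac{\Pi_Dv+\widehat\Pi_Dr}{2\mu J}\Big),\qquad v^+=v+\frac1J\widehat\Pi_{q(J)}r.\tag{2}$$

Here $\mu$ is the strong convexity constant, and the projection is taken in $\|\cdot\|_\nu$. Since $Z_D(s,t)=z(s)^\top\Sigma_\nu^{-1}z(t)$, the update of $u$ is a stochastic gradient step on the control points with preconditioner $\Sigma_\nu^{-1}$.

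> **Algorithm 2: Preconditioned SGD with a Bézier control variate**
>
> **Input:** $\nu$, an integer $J_0$, $u\in\mathcal C$ and $v\in\mathcal P_{q(J_0)}$.
>
> **For** $J=J_0,2J_0,4J_0,\dots$, while the budget allows a full stage: perform $32J$ steps (2). Then replace $(u,v)$ by the average of the pairs from which these steps started.
>
> **Return** $u$.

## 4 CONVERGENCE ANALYSIS

The proofs appear in the supplementary materials.

**Assumption 4.1.** Each $f_m$ is $\mu$-strongly convex and has a $\rho$-Lipschitz gradient. We put $\kappa=\rho/\mu$.

**Assumption 4.2.** The set $\mathscr X$ is known and contains $0$, and $f_m(0)-\min_{\mathscr X}f_m\le\Gamma$ for all $m$.

The second assumption fixes a starting point and a scale. The algorithms do not use $\Gamma$. Both assumptions are in force throughout.

The quality of the control variate is governed by $\sigma_{\nu,q}=\|g_\nu^*-\Pi_qg_\nu^*\|_\nu$. Our first result bounds it independently of $D$ and $\mu$.

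**Lemma 4.3.** *For all $q\ge M+1$, we have $\sigma_{U,q}^2\lesssim\rho\Gamma/q^2$.*

The next lemma shows that $\sigma_{\nu,q}$ takes the place of the gradient noise in the usual SGD bound.

**Lemma 4.4.** *Suppose that $\Sigma_\nu$ is invertible and $J\ge20N\kappa$. Put*

$$V_J(u,v)=e_\nu(u)+\mu\|u-u_\nu^*\|_\nu^2+\frac{2N}{\mu J}\|v-g_\nu^*\|_\nu^2 .$$

*A stage of Algorithm 2 started at $(u,v)$ ends at $(\bar u,\bar v)$ with*

$$\mathbb EV_J(\bar u,\bar v)\le\frac1{16}V_J(u,v)+\frac{12N}{\mu J}\,\sigma_{\nu,q(J)}^2 .$$

Define the rate

$$\epsilon(K)=\begin{cases}1,&K\le\sqrt\kappa,\\ (\sqrt\kappa/K)^{2/d},&\sqrt\kappa\le K\le N\sqrt\kappa,\\ (N\kappa/K^2)^{2/d},&N\sqrt\kappa\le K\le N\kappa,\\ N\kappa\,K^{-1-2/d},&K\ge N\kappa.\end{cases}$$

**Theorem 4.5.** *Let $M\ge2$, $D\ge1$ and $K\ge1$.*

*(a) For every $L$ and $\mathscr X$, Algorithms 1 and 2 can be scheduled to use at most $K$ queries and return $u\in\mathcal C$ with*

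$$\mathbb E\Big[\mathscr L_U(u)-\min_{\mathcal C}\mathscr L_U\Big]\lesssim\Gamma\epsilon(K).$$

*(b) If $\kappa\ge2$, there are a dimension $L$ and a finite family of instances with $\mathscr X=\mathbb R^L$ for which the following holds. Every randomized algorithm that makes at most $K$ queries and returns $u\in\mathcal P_D$ has $\mathbb Ee_U(u)\gtrsim\Gamma\epsilon(K)$ on some member of the family.*

In the first two ranges of $\epsilon(K)$, the degree plays no role. The last two ranges describe the cost of optimizing a model of a given degree.

**Corollary 4.6.** *Let $\kappa\ge2$, and let $E=\Gamma/\varepsilon$ exceed a sufficiently large constant. The worst-case number of queries needed for $\mathbb Ee_U(u)\le\varepsilon$ is of order*

$$\begin{cases}\sqrt\kappa\,E^{d/2},&E^{d/2}\le N,\\ \sqrt{N\kappa}\,E^{d/4},&N\le E^{d/2}\le N\kappa,\\ (N\kappa E)^{d/(d+2)},&E^{d/2}\ge N\kappa.\end{cases}$$

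*Moreover, the control points returned in Theorem 4.5(a) satisfy $\mathbb E\|P-P_U^*\|_\Sigma^2\lesssim\Gamma\epsilon(K)/\mu$, where $P_U^*$ represents $u_U^*$.*

The first claim follows by inverting $\epsilon(K)$, and the second by strong convexity. For two objectives, the dependence on the accuracy falls from $\varepsilon^{-1}\ln(1/\varepsilon)$ in Hikima et al. to $\varepsilon^{-1/3}$. The next theorem makes this comparison in exactly their setting.

**Theorem 4.7.** *Let $\mathscr X=\mathbb R^L$. Let $\hat\nu$ be uniform on any $n$ weights for which $\bar\mu=\mu\lambda_{\min}(\Sigma_{\hat\nu})>0$.*

*(a) Run Algorithm 2 with $\nu=\hat\nu$, $u=v=0$, $J_0=\lceil20N\kappa\rceil$ and budget $K$. Then*

$$\frac{\bar\mu}2\,\mathbb E\|P-P_{\hat\nu}^*\|_\Sigma^2\le\mathbb Ee_{\hat\nu}(u)\lesssim\Gamma\Big[\Big(\frac{N\kappa}K\Big)^4+\frac{\rho D^2}{\bar\mu}\,N\kappa\,K^{-1-2/d}\Big].$$

*(b) Fix $K$ and $\kappa\ge2$, and draw the weights independently from $U$. With probability tending to one as $n\to\infty$, Theorem 4.5(b) also holds for $e_{\hat\nu}$.*

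For such samples, $\bar\mu\to\mu\lambda_{\min}(\Sigma)>0$. Hence $1+2/d$ is the best exponent among bounds that do not deteriorate with $n$. The linear rates of finite-sum methods such as SAGA do deteriorate with $n$.

## 5 CONCLUDING REMARKS

For each fixed number of objectives, we have found the optimal query complexity of the Bézier loss jointly in the accuracy, the degree and the condition number. Convex constraints do not change it.

The results are theoretical and count queries only. Storing the control variate, constructing the cubature and projecting onto $\mathcal C$ require no queries, but may be expensive. We have not optimized the constants in $M$, and the lower bounds use a large dimension $L$. Sharp rates for fixed $L$, and nonconvex objectives, remain to be studied.

# Supplementary Materials

## A PROOF OF THE UPPER BOUND

Adding constants to the objectives changes neither the algorithms nor the excess losses. We therefore assume $\min_{\mathscr X}f_m=0$. Then $\mathscr L_\nu^\tau$ is nondecreasing in $\tau$, and $\mathscr L^*:=\mathscr L_U(u_U^*)$ lies in $[0,\Gamma]$.

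Every convex, $\rho$-smooth function $\phi$ satisfies (Nesterov, 2018, Theorem 2.1.5)

$$\phi(x')\ge\phi(x)+\langle\nabla\phi(x),x'-x\rangle+\frac1{2\rho}|\nabla\phi(x')-\nabla\phi(x)|^2.\tag{3}$$

Optimality gives $\langle g_\nu^*,u-u_\nu^*\rangle_\nu\ge0$ for $u\in\mathcal C$. Integrating (3) therefore yields

$$\|g_u-g_\nu^*\|_\nu^2\le2\rho\,e_\nu(u)\qquad(u\in\mathcal C).\tag{4}$$

Our kernel is the classical spherical Jackson kernel, transferred to the simplex; see Dai and Xu (2013) for both techniques.

**Lemma A.1.** *There are a constant $a$ and symmetric kernels $k_p\ge0$, polynomial of degree at most $Mp$ in each variable, such that $S_p1=1$ and $S_p\mathcal P_j\subseteq\mathcal P_{\min(j,Mp)}$ for all $j$. With $\lambda_p=a/p^2$, they satisfy*

$$\int k_p(t,s)s_m\,dU(s)\le t_m+\lambda_p,\qquad\int k_p(t,s)|t-s|_1^2\,dU(s)\le4\lambda_p.\tag{5}$$

*Proof.* A uniform point on the unit sphere of $\mathbb C^M=\mathbb R^{2M}$ has coordinates $\zeta_m=\sqrt{t_m}e^{\mathrm i\vartheta_m}$, where $t\sim U$ and the phases are independent and uniform. Write $t=\pi(\zeta)$. Define

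$$\varphi_p(\cos\theta)\propto\Big(\frac{\sin(p\theta/2)}{\sin(\theta/2)}\Big)^{2M+2},$$

normalized so that $\varphi_p(\langle\zeta,\cdot\rangle)$ is a probability density on the sphere. It is a polynomial of degree $(M+1)(p-1)\le2Mp$. Put

$$k_p(t,s)=\mathbb E_\vartheta\,\varphi_p\Big(\sum_m\sqrt{t_ms_m}\cos\vartheta_m\Big).$$

Odd powers of each cosine average to zero, so $k_p$ is a polynomial of the stated degree.

The function $(S_pu)\circ\pi$ is the spherical convolution of $u\circ\pi$ with $\varphi_p$. In particular $S_p1=1$. By the Funk–Hecke formula, convolution acts as a scalar on the spherical harmonics of each degree. It thus preserves the polynomials of degree at most $2j$. Averaging over phases shows that a phase-invariant polynomial of degree at most $2j$ has degree at most $j$ in $\pi(\zeta)$. Hence $S_p\mathcal P_j\subseteq\mathcal P_j$.

Draw $\zeta'$ with density $\varphi_p(\langle\zeta,\cdot\rangle)$. Its angle $\theta$ with $\zeta$ has density proportional to

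$$\Big(\frac{\sin(p\theta/2)}{\sin(\theta/2)}\Big)^{2M+2}\sin^{2M-2}\theta .$$

The integral of this expression over $[0,1/p]$ is $\gtrsim p^3$. The expression is $\lesssim\min(p,1/\theta)^{2M+2}\theta^{2M-2}$, so its integral against $\theta^2$ is $\lesssim p$. Therefore $\mathbb E\theta^2\le a/p^2$ for a suitable $a$.

Finally, $\zeta'=\zeta\cos\theta+\omega\sin\theta$, where the unit vector $\omega$ has mean zero given $\theta$. This gives $\mathbb E|\zeta'_m|^2\le|\zeta_m|^2+\mathbb E\theta^2$. Also $|\pi(\zeta)-\pi(\zeta')|_1\le2|\zeta-\zeta'|\le2\theta$. These two inequalities prove (5). □

Call $(\nu,u)$ *$p$-admissible* if $u$ maps the support of $\nu$ into $\mathscr X$ and one of the following holds:

- $\nu=U$ and $u\in\mathcal P_D$;
- $\nu=\nu_p$ and $u\in\mathcal P_{\min(D,Mp)}$.

In both cases, exactness of the cubature shows that $k_p(t,s)\,d\nu(s)$ is a probability measure under which $u(s)$ has mean $S_pu(t)$. In particular, $S_pu\in\mathcal C$.

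**Lemma A.2.** *If $(\nu,u)$ is $p$-admissible, $\nu'\in\{U,\nu_p\}$ and $\tau\ge0$, then*

$$\mathscr L_{\nu'}^\tau(S_pu)\le\iint k_p(t,s)\sum_m(t_m+\tau)f_m(u(s))\,d\nu(s)\,d\nu'(t)\le\mathscr L_\nu^{\tau+\lambda_p}(u).$$

*Proof.* The first inequality is Jensen's. By symmetry, exactness and (5),

$$\int k_p(t,s)(t_m+\tau)\,d\nu'(t)\le s_m+\tau+\lambda_p.$$

The second inequality follows because $f_m(u(s))\ge0$ on the support of $\nu$. □

The next lemma shows that tilting has little effect on the optimal value.

**Lemma A.3.** *For every $\tau\ge0$, there is $u_\tau\in\mathcal C$ with $\mathscr L_U^\tau(u_\tau)\le(1+M\tau)^M\mathscr L^*$.*

*Proof.* The affine map $A(t)=(t+\tau\mathbf 1)/(1+M\tau)$ sends $\Delta$ into itself, with Jacobian $(1+M\tau)^{-d}$. Put $u_\tau=u_U^*\circ A$. A change of variables gives

$$\mathscr L_U^\tau(u_\tau)=(1+M\tau)^{d+1}\int_{A(\Delta)}\phi_s(u_U^*(s))\,dU(s).$$

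The integrand is nonnegative on all of $\Delta$. □

The slack in Jensen's inequality also controls the gradient.

**Lemma A.4.** *Let $(\nu,u)$ be $p$-admissible, and put $\delta=\mathscr L_\nu^{\lambda_p}(u)-\mathscr L^*$. Then $v=G_{p,\nu}u$ belongs to $\mathcal P_{Mp+1}$, and*

$$e_U(S_pu)\le\delta,\qquad\|v-g_U^*\|_U^2\le4\rho\delta .$$

*Proof.* The degree bound holds because $\nabla\phi_t$ is linear in $t$. Apply (3) to $\phi_t$ with $x=S_pu(t)$ and $x'=u(s)$, and integrate against $k_p(t,s)\,d\nu(s)$. The linear term vanishes. By convexity of the squared norm,

$$\frac1{2\rho}|v(t)-g_{S_pu}(t)|^2\le\int k_p(t,s)\phi_t(u(s))\,d\nu(s)-\phi_t(S_pu(t)).$$

Integrating over $t$ and using the second inequality of Lemma A.2 gives

$$\|v-g_{S_pu}\|_U^2\le2\rho\,(\delta-e_U(S_pu)).$$

This proves the first claim. Adding (4) for $S_pu$ and using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ proves the second. □

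*Proof of Lemma 4.3.* Put $p=\lfloor(q-1)/M\rfloor$, and apply Lemma A.4 to $(U,u_{\lambda_p})$. By Lemma A.3, $\delta\le((1+M\lambda_p)^M-1)\Gamma\lesssim\Gamma/q^2$. □

**Lemma A.5.** *Algorithm 1 uses $O\big(\bar p^d+\sqrt{\kappa\bar p^d\min(N,\bar p^d)}\big)$ queries. Its output satisfies $u\in\mathcal C$, $v\in\mathcal P_{M\bar p+1}$ and*

$$\mathbb Ee_U(u)+\rho^{-1}\,\mathbb E\|v-g_U^*\|_U^2\lesssim\Gamma/\bar p^2.$$

*Proof.* We first bound the cost of level $p$. Let $\nu_p$ have atoms $s_1,\dots,s_j$ with masses $\omega_i$. Let $Z$ and $N'\lesssim\min(N,p^d)$ be the reproducing kernel and the dimension for degree $\min(D,Mp)$ in $L^2(U)$. Exactness gives $\|w\|_{\nu_p}=\|w\|_U$ on this space, and $\sum_i\omega_iZ(s_i,s_i)=N'$.

Let $\psi(w)$ be $\frac\mu2\|w\|_U^2$ plus the convex indicator of the constraints $w(s_i)\in\mathscr X$. Then $F_p$ is $\psi$ plus the sum over $i$ of the terms

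$$\omega_i\Big(\sum_m(s_{i,m}+2\lambda_p)f_m-\frac\mu2|\cdot|^2\Big)(w(s_i)).$$

Since $|w(s)|^2\le Z(s,s)\|w\|_U^2$, the $i$th term is convex and $C\rho\,\omega_iZ(s_i,s_i)$-smooth. Split it into $\lceil j\omega_iZ(s_i,s_i)/N'\rceil$ equal parts. The sum becomes an average of at most $2j$ convex functions, each $2C\rho N'$-smooth. By Theorem 2.2, the level costs $O(j+\sqrt{jN'\kappa})$ queries. Since $j\lesssim p^d$, summing the geometric series over levels gives the stated cost.

For the error, put $\delta_p=\mathbb EF_p(w_p)-\mathscr L^*$, so that $\delta_1\lesssim\Gamma$. Two applications of Lemma A.2, together with $3\lambda_p\le\lambda_{p/2}$, bound the starting value:

$$F_p(S_pS_{p/2}w_{p/2})\le\mathscr L_U^{3\lambda_p}(S_{p/2}w_{p/2})\le F_{p/2}(w_{p/2}).$$

Lemmas A.2 and A.3 bound the optimal value:

$$\min F_p\le F_p(S_pu_{3\lambda_p})\le\mathscr L_U^{3\lambda_p}(u_{3\lambda_p})\le\mathscr L^*+C\Gamma/p^2.$$

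Theorem 2.2 now gives $\delta_p\le\delta_{p/2}/8+C\Gamma/p^2$. By induction, $\delta_p\lesssim\Gamma/p^2$. Lemma A.4, applied to $(\nu_{\bar p},w_{\bar p})$, completes the proof. □

*Proof of Lemma 4.4.* We drop the subscript $\nu$ and write $q=q(J)$ and $\sigma=\sigma_{\nu,q}$. For the current pair, put

$$e=e(u),\qquad A=\mu\|u-u^*\|^2,\qquad B=\|v-g^*\|^2.$$

Expectations in the one-step estimates are conditional on this pair.

Let $v^\circ=\Pi_qg^*$, so that $B=\|v-v^\circ\|^2+\sigma^2$. By (1) and $N_q\le J$,

$$\mathbb E\|v^+-v^\circ\|^2\le\|v-v^\circ\|^2+\frac{2\langle v-v^\circ,r\rangle+\|r\|^2}J=\Big(1-\frac1J\Big)\|v-v^\circ\|^2+\frac{\|g_u-v^\circ\|^2}J .$$

By (4), $\|g_u-v^\circ\|^2\le4\rho e+2\sigma^2$. Hence

$$\mathbb EB^+\le\Big(1-\frac1J\Big)B+\frac{4\rho e+3\sigma^2}J.\tag{6}$$

On $\mathcal P_D$, the integral defining the loss is $\mu$-strongly convex and $\rho$-smooth, with gradient $\Pi_Dg_u$. Write the estimator in (2) as $\hat g=\Pi_Dg_u+\xi$. By (1) and (4),

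$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le N\|r\|^2\le N(4\rho e+2B).$$

Put $\alpha=1/(2\mu J)$. The projection inequality gives

$$2\alpha\langle\hat g,u^+-u^*\rangle\le\|u-u^*\|^2-\|u^+-u^*\|^2-\|u^+-u\|^2.$$

Smoothness and strong convexity give

$$e^+\le\langle\Pi_Dg_u,u^+-u^*\rangle+\frac\rho2\|u^+-u\|^2-\frac\mu2\|u-u^*\|^2.$$

Combine these using $\alpha\rho\le1/2$ and $-2\alpha\langle\xi,u^+-u\rangle\le\frac12\|u^+-u\|^2+2\alpha^2\|\xi\|^2$. The remaining noise term $\langle\xi,u-u^*\rangle$ has mean zero. We obtain

$$\mathbb E\Big[A^++\frac{e^+}J\Big]\le\Big(1-\frac1{2J}\Big)A+\frac{2N\kappa}{J^2}e+\frac N{\mu J^2}B.\tag{7}$$

Let $\Phi=A+\frac{2N}{\mu J}B+\frac eJ$, so that $0\le\Phi\le V_J$. Add $\frac{2N}{\mu J}$ times (6) to (7). Since $10N\kappa/J^2\le1/(2J)$, we get

$$\mathbb E\Phi^+\le\Phi-\frac{V_J(u,v)}{2J}+\frac{6N\sigma^2}{\mu J^2}.$$

Summing over the $32J$ steps and using the convexity of $V_J$ proves the lemma. □

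*Proof of Theorem 4.5(a).* First suppose $K\le N\kappa$, and put $J_K=\max\{K/\sqrt\kappa,\ K^2/(N\kappa)\}$. Then

$$J_K\le K,\qquad\sqrt{\kappa J_K\min(N,J_K)}=K,\qquad\epsilon(K)=\max(1,J_K)^{-2/d}.\tag{8}$$

Run Algorithm 1 with the largest power of two $\bar p\ge2$ such that $\bar p^d\le cJ_K$. For small $c$, Lemma A.5 gives cost at most $K$ and error $O(\Gamma J_K^{-2/d})$. If no such $\bar p$ exists, then $J_K\lesssim1$, and we return $0$.

Next suppose $K\ge C_1N\kappa$ for a large constant $C_1$. Run Algorithm 1 with the smallest power of two $\bar p\ge2$ such that $\bar p^d\ge N\kappa$. This costs at most $K/2$ queries. Pass its output to Algorithm 2, with $\nu=U$ and

$$J_0=\max\Big\{\lceil20N\kappa\rceil,\ \binom{M\bar p+1+d}d\Big\}\asymp N\kappa .$$

Let $W_\ell$ be the expected value of $V_{J_\ell}$ after $\ell$ stages, where $J_\ell=2^\ell J_0$. Lemma A.5 and strong convexity give

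$$W_0\lesssim\Gamma J_0^{-2/d}\asymp\Gamma N\kappa J_0^{-1-2/d}.$$

Since $V_{2J}\le V_J$, Lemmas 4.3 and 4.4 give

$$W_{\ell+1}\le W_\ell/16+C\Gamma N\kappa J_\ell^{-1-2/d}.\tag{9}$$

Because $2^{1+2/d}\le8$, induction yields $W_\ell\lesssim\Gamma N\kappa J_\ell^{-1-2/d}$. The first $\ell$ stages use fewer than $64J_\ell$ queries, so the algorithm stops with $J_\ell\gtrsim K$.

For $N\kappa<K<C_1N\kappa$, use the first case with budget $\lfloor N\kappa\rfloor$. □

## B PROOF OF THE LOWER BOUND

Put $\mu_0=3/(2\kappa)$. It suffices to construct objectives that are $\mu_0$-strongly convex and $\frac32$-smooth, with $f_m(0)-\min f_m\le3$. The rescaling $f_m\mapsto\frac\Gamma3f_m(b\,\cdot)$, with $b^2=3\mu/(\Gamma\mu_0)$, then gives the required parameters. It multiplies excess losses by $\Gamma/3$.

We bound the average error over a finite family of instances. By conditioning on its random seed, we may therefore assume that the algorithm is deterministic.

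Both constructions hide information in $J$ small cells of $\Delta$.

**Lemma B.1.** *There is a constant $c_0\in(0,1/10]$ with the following property. For every integer $J\ge1$ and $h=c_0J^{-1/d}$, there are points $c_1,\dots,c_J\in\Delta$ and scalar polynomials $\beta_1,\dots,\beta_J$ of degree at most $D$ such that:*

1. *The points are at mutual distance at least $10h$. The cells $Q_i=\{t\in\Delta:|t-c_i|\le h\}$ have a common measure $\omega$, and $J\omega$ is a positive constant.*
2. *On $\Delta$, we have $0\le\beta_i\le1$, and $\beta_i(t)\ge1/2$ whenever $|t-c_i|\le4h$.*
3. *$\|\beta_i\|_U^2\lesssim1/\min(N,J)$.*

*Proof.* For small $c_0$, a grid in the relative interior of $\Delta$ gives the first claim.

Let $q$ be the largest odd integer with $2d(q-1)\le D$ and $q^d\le J$. Then $q^d\asymp\min(N,J)$. Put

$$\beta_i(t)=\Big(\frac{\sin q\theta}{q\sin\theta}\Big)^{2d},\qquad\theta=\arcsin\frac{|t-c_i|}2 .$$

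For odd $q$, the quotient is a polynomial of degree $(q-1)/2$ in $\sin^2\theta$. Thus $\deg\beta_i\le D$. We have $0\le\beta_i\le\min\{1,(q|t-c_i|/2)^{-2d}\}$, and integration gives the third claim. If $|t-c_i|\le4h$, then $q\theta\le\pi c_0$, so $\beta_i(t)\ge1/2$ for small $c_0$. □

The first construction hides one sign in each cell. This device goes back to Bakhvalov (1959), whose mean-square exponent for integrating Lipschitz functions is also $1+2/d$, and to Assouad (1983).

**Lemma B.2.** *If $\kappa\ge2$, there is a finite family on which every algorithm with $K$ queries has average error $\gtrsim K^{-2/d}\min(1,N\kappa/K)$.*

*Proof.* Take $J=4K$ and variables $(x,y)\in\mathbb R^M\times\mathbb R^J$. Let $H$ be the even convex function with $H(0)=0$ and $H'(\xi)=\min\{(\xi-h)_+,h\}$ for $\xi\ge0$.

Fix a smooth function $\chi\colon\mathbb R^M\to[0,1]$ that equals $1$ for $|x|\le2$ and $0$ for $|x|\ge3$. Put $\chi_i(x)=3h\chi((x-c_i)/h)$. For $s$ uniform on $\{\pm1\}^J$, define

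$$f_m(x,y)=\frac12|x-\mathbf e_m|^2+\frac{\mu_0}2|y|^2+\eta\sum_iH(y_i-s_i\chi_i(x)),$$

where $\mathbf e_m$ is a coordinate vector and $\eta\le J\omega/24$ is a small positive constant.

*Validity.* The last sum has a locally Lipschitz gradient. Almost everywhere, its Hessian is $\sum_iH''\,b_ib_i^\top-\sum_is_iH'\,\nabla^2\chi_i$, where $b_i=(-s_i\nabla\chi_i,\mathbf e_i)$. The supports of the $\chi_i$ are disjoint, and

$$0\le H''\le1,\qquad|H'|\le h,\qquad|\nabla\chi_i|\lesssim1,\qquad\|\nabla^2\chi_i\|\lesssim1/h.$$

So the first part of this Hessian is positive semidefinite with norm $O(1)$. The second part acts only on $x$ and has norm $O(1)$. Since $\mu_0\le3/4$, a small $\eta$ gives the required convexity and smoothness. Also $f_m\ge0$ and $f_m(0)\le1$.

*The loss.* Up to a constant, the loss of $u=(x(\cdot),y(\cdot))$ is

$$\frac12\int|x(t)-t|^2dU+\sum_iF_{i,s_i}(y_i),\qquad F_{i,\pm}(y_i)=\int\Big[\eta H\big(y_i(t)\mp\chi_i(x(t))\big)+\frac{\mu_0}2y_i(t)^2\Big]dU.$$

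Taking $u(t)=(t,0)$ shows that its minimum is at most $\frac32\eta h^2$.

Say that a query touches cell $i$ if $|x-c_i|\le4h$. A query touches at most one cell, and its answer depends on no other sign. Condition on the transcript and on the signs of the touched cells. The output is then fixed, and at least $3J/4$ signs remain independent and uniform. Let $Y=\{t:|x(t)-t|>h\}$.

If $U(Y)\ge J\omega/4$, the excess loss is at least $h^2J\omega/8-\frac32\eta h^2\gtrsim h^2$, which suffices.

Otherwise, at least $J/4$ untouched cells satisfy $U(Q_i\setminus Y)\ge\omega/2$. Fix such a cell. Since $F_{i,-}(y_i)=F_{i,+}(-y_i)$, convexity gives

$$\mathbb EF_{i,s_i}(y_i)\ge F_{i,+}(0).$$

For $0\le\xi\le h$, we have $H(\xi\beta_i(t)-\chi_i(x(t)))\le H(\chi_i(x(t)))$ for every $t$, because $H$ vanishes on $[-h,h]$. On $Q_i\setminus Y$ we have $\chi_i(x(t))=3h$, and the difference is at least $h\xi/2$. Hence

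$$\min F_{i,\pm}\le F_{i,+}(\xi\beta_i)\le F_{i,+}(0)-\frac{\eta h\xi\omega}4+\frac{C\xi^2}{\kappa\min(N,J)}.$$

Choose $\xi=ch\min(1,N\kappa/J)$ with $c$ small. Reoptimizing $y_i$, with $x(\cdot)$ fixed, then lowers the expected loss by $\gtrsim(h^2/J)\min(1,N\kappa/J)$. These gains add over the cells, and $h^2\asymp K^{-2/d}$. □

The second construction hides a chain of $T$ directions in each cell. Such chains originate with Nemirovski and Yudin (1983). Smoothing them follows Guzmán and Nemirovski (2015), and using many random chains follows Woodworth and Srebro (2016). Here all chains must fit into one convex function, in such a way that a query advances at most one of them.

**Lemma B.3.** *There is a constant $c_*\in(0,1/3]$ with the following property. Suppose that integers $J,T\ge1$ satisfy*

$$T^2\le c_*\kappa\min(N,J)/J,\qquad K\le JT/2.$$

*Then there is a finite family on which every algorithm with $K$ queries has average error $\gtrsim J^{-2/d}$.*

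*Proof.* The variables are $w=(x,y)$, where $x\in\mathbb R^M$ and $y$ consists of $JT$ blocks of a large dimension $B$. For $i\le J$ and $j\le T$, let $v_{ij}$ be supported on its own block, with independent uniform entries $\pm B^{-1/2}$. These vectors are independent and orthonormal. Put

$$\gamma=h/\sqrt T,\qquad R=12h^2\sqrt{JT}/\gamma,$$

$$\ell_{ij}(x,y)=6h^2-2j\gamma^2-\tfrac12|x-c_i|^2-\gamma\langle v_{ij},y\rangle .$$

For a set $I$ of index pairs, define

$$\Xi_I=\max\Big\{2\gamma(|y|-R)_+,\ \max_{(i,j)\in I}\ell_{ij}\Big\},\qquad\psi_I=\tfrac12|x|^2+\Xi_I.$$

Each $\frac12|x|^2+\ell_{ij}$ is affine, so $\psi_I$ is convex. Its Moreau envelope

$$\Psi_I(w)=\min_{w'}\big\{\psi_I(w')+\tfrac12|w-w'|^2\big\}$$

is convex and $1$-smooth. Its gradient is $w-w_I$, where $w_I$ is the minimizer. We omit the subscript $I$ when it contains all pairs. The objectives are

$$f_m(x,y)=\Psi(x,y)+\tfrac14|x|^2-2x_m+\tfrac{\mu_0}2|y|^2.$$

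The hypothesis forces $\kappa\ge3$, so they have the required convexity and smoothness. Since $\Psi\ge|x|^2/4$, we have $f_m\ge-2$. Also $f_m(0)\le6h^2\le1$.

Completing squares shows that the shifted loss $\tilde\phi_t=\phi_t+2|t|^2$ satisfies

$$\tilde\phi_t(x,y)=\tfrac12|x-2t|^2+\tfrac{\mu_0}2|y|^2+\min_{x',y'}\big\{|x'-x/2|^2+\tfrac12|y'-y|^2+\Xi(x',y')\big\}\ge0.\tag{10}$$

*Step 1: the optimal loss is small.* Take $x(t)=2t$ and $y(t)=(12h^2/\gamma)\sum_{i,j}\beta_i(t)v_{ij}$. Then $|y(t)|\le R$, and Lemma B.1 gives

$$\ell_{ij}(t,y(t))\le6h^2-\tfrac12|t-c_i|^2-12h^2\beta_i(t)\le0.$$

So $\Xi(t,y(t))=0$. By (10), the shifted loss of this Bézier simplex is

$$72\mu_0h^2T^2\sum_i\|\beta_i\|_U^2\le Cc_*h^2.\tag{11}$$

*Step 2: an unfinished chain is costly.* Say that $y$ *misses* $(i,j)$ if $|y|>4R$ or $|\langle v_{ij},y\rangle|\le\gamma/2$. If $y$ is independent of $v_{ij}$, Chebyshev's inequality shows that this fails with probability at most $\delta=64R^2/(\gamma^2B)$. We claim that

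$$t\in Q_i\ \text{ and }\ y\text{ misses }(i,T)\quad\Longrightarrow\quad\tilde\phi_t(x,y)\ge h^2\ \text{ for all }x.\tag{12}$$

If $|y|>4R$, using $\Xi\ge2\gamma(|y'|-R)$ in (10) gives the lower bound $6\gamma R-2\gamma^2\ge h^2$. Otherwise, use $\Xi\ge\ell_{iT}$ together with

$$\tfrac12|x-2t|^2+|x'-x/2|^2\ge\tfrac23|x'-t|^2\ge\tfrac12|x'-c_i|^2-2|t-c_i|^2,$$

$$\tfrac12|y'-y|^2-\gamma\langle v_{iT},y'\rangle\ge-\gamma^2.$$

These give $\tilde\phi_t\ge4h^2-2h^2-\gamma^2\ge h^2$.

*Step 3: a query reveals at most one direction.* We define a simulated oracle. It maintains a set $I$ of revealed pairs, initially empty. Given a query $w$, it computes $w_I$. If the $x$-part of $w_I$ lies within $4h$ of some $c_i$ whose chain is not fully revealed, it adds the first unrevealed pair $(i,j)$ of that chain. Otherwise it adds nothing. It answers with $\Psi_{I'}$ in place of $\Psi$, where $I'$ is the resulting set.

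We claim that this answer is correct whenever $y$ misses every pair outside $I$. Write $w'=(x',y')=w_{I'}$. Since $\psi\ge\psi_{I'}$, it suffices to show $\Xi(w')=\Xi_{I'}(w')$. Indeed, $w'$ is then also the minimizer defining $\Psi(w)$, so the values and gradients agree.

The optimality condition for $w'$ gives

$$|y-y'|\le2\gamma,\qquad(1+\tau)y'=y+\gamma\sum_{(i,j)\in I'}\pi_{ij}v_{ij}\tag{13}$$

for some $\tau\ge0$ and $\pi_{ij}\in[0,1]$.

If $|y|>4R$, then $|y'|\ge3R$. Every $\ell_{ij}(w')$ is then at most $\gamma R/2+\gamma|y'|\le2\gamma(|y'|-R)$, and the claim holds.

If $|y|\le4R$, then (13) gives $|\langle v_{ij},y'\rangle|\le\gamma/2$ for all pairs outside $I'$. For a newly revealed pair, the inner product lies in $[-\gamma/2,3\gamma/2]$. Two facts follow:

- (α) If $(i,j)\notin I$ and $|x'-c_i|>4h$, then $\ell_{ij}(w')<0$.
- (β) If $(i,j)$ is newly revealed, then $\ell_{ij}(w')\ge\ell_{ij'}(w')$ for all $j'>j$.

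If nothing was revealed, then $w'=w_I$, and (α) applies to every unrevealed pair.

Now suppose that $(i,j)$ was revealed. We show that $|x'-c_i|\le4h$. If $\ell_{ij}(w')\ge0$, this follows from (α). If $\ell_{ij}(w')<0$, then $\psi_{I'}=\psi_I$ near $w'$, so $w'=w_I$ by convexity, and the bound follows from the choice of $i$. Thus (α) handles all other cells, and (β) handles cell $i$. This proves the claim.

*Step 4: conclusion.* In the simulated run, the next pair to be revealed is determined by the vectors already revealed. Given the history, the unrevealed vectors therefore retain their original independent distributions. By Step 3, the true and simulated runs agree with probability at least $1-KJT\delta$.

After $K\le JT/2$ queries, at least $J/2$ of the pairs $(i,T)$ are unrevealed. For each $t$ in such a cell, the simulated output $y(t)$ misses $(i,T)$ with conditional probability at least $1-\delta$. By (10) and (12), the expected shifted loss of the true output is at least

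$$h^2\big(J\omega/2-(KJT+1)\delta\big).$$

For large $B$, this exceeds $h^2J\omega/3$. Comparing with (11) and taking $c_*$ small proves the lemma. □

*Proof of Theorem 4.5(b).* For $K\ge N\kappa$, use Lemma B.2. For $K\le N\kappa$, put

$$J=\Big\lceil\frac{16}{c_*}\max(1,J_K)\Big\rceil,\qquad T_*=\sqrt{c_*\kappa\min(N,J)/J}.$$

By (8), $J^{-2/d}\asymp\epsilon(K)$ and $JT_*\ge4K$. If $T_*\ge1$, apply Lemma B.3 with $T=\lfloor T_*\rfloor$. If $T_*<1$, then $K\le J$, and Lemma B.2 gives error $\gtrsim K^{-2/d}\ge J^{-2/d}$. □

## C EMPIRICAL LOSS

*Proof of Theorem 4.7(a).* Normalize $\min f_m=0$, and write $P^*,u^*,g^*$ for the empirical optimum and its gradient. The empirical loss is $\bar\mu$-strongly convex in the Frobenius norm. Since $\Sigma\preceq I$, this gives the first inequality of the theorem. It also gives $\|P^*\|_F^2\le2\Gamma/\bar\mu$.

The vector $z(t)$ is the multinomial distribution with $D$ trials. Coupling the trials gives $|z(t)-z(s)|_1\le D|t-s|_1$. Therefore

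$$|u^*(t)|\le\|P^*\|_F,\qquad|u^*(t)-u^*(s)|\le D\|P^*\|_F|t-s|_1.$$

Also $|\nabla f_m(0)|\le\sqrt{2\rho\Gamma}$. So $g^*$ is Lipschitz for $|\cdot|_1$, with constant

$$\Lambda\le\sqrt{2\rho\Gamma}+\rho(D+1)\sqrt{2\Gamma/\bar\mu}\lesssim\rho D\sqrt{\Gamma/\bar\mu}.$$

By (5), $\sup_t|g^*(t)-S_pg^*(t)|^2\le4\Lambda^2\lambda_p$. Take $p=\lfloor q/M\rfloor$, or approximate $g^*$ by a constant if $q<M$. This yields $\sigma_{\hat\nu,q}^2\lesssim\Lambda^2/q^2$ for all $q\ge1$.

Since $\|g^*\|_{\hat\nu}^2\le2\rho\mathscr L_{\hat\nu}(u^*)\le2\rho\Gamma$, we have $V_{J_0}(0,0)\le4\Gamma$. Iterating Lemma 4.4 as in (9), the expected error after $\ell$ stages is at most

$$4\Gamma\,16^{-\ell}+\frac{CN\Lambda^2}\mu J_\ell^{-1-2/d}.$$

Finally, $16^{-\ell}=(J_0/J_\ell)^4$, and the algorithm stops with $J_\ell>K/128$. □

*Proof of Theorem 4.7(b).* Fix the finite family from Theorem 4.5(b). The functions

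$$t\mapsto\frac{\phi_t(P^\top z(t))}{1+\|P\|_F^2}$$

are uniformly bounded and uniformly Lipschitz over this family and all $P$. They form a totally bounded set in the supremum norm, so their sample means converge uniformly to their expectations. By strong convexity, the ratio $(1+\|P\|_F^2)/(1+e_U(u))$ is bounded as well.

Hence, for any fixed $\eta>0$, the following holds with probability tending to one. For every instance in the family and every $u\in\mathcal P_D$,

$$|\mathscr L_{\hat\nu}(u)-\mathscr L_U(u)|\le\eta\,(1+e_U(u)).$$

For any such sample,

$$e_{\hat\nu}(u)\ge\mathscr L_{\hat\nu}(u)-\mathscr L_{\hat\nu}(u_U^*)\ge(1-\eta)e_U(u)-2\eta .$$

An algorithm that is given this sample still makes at most $K$ queries, so Theorem 4.5(b) applies to it. Taking $\eta$ small compared with $\min\{1,\Gamma\epsilon(K)\}$ completes the proof. □
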